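# Probabilistic Explanations for Short Rules: Fixed-Parameter Tractability at an Ackermannian Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic explanation fixes a few binary features so that at least a fraction γ of all completions receive a given class. For decision sets and decision lists, the known exact fixed-parameter algorithms require a bounded number of rules. Bounding the length of the rules appears to be useless, since the case γ = 1 is co-NP-hard for rules of constant length.

We show that this obstacle disappears for every rational threshold whose reduced denominator is not a power of two, such as 0.9, 0.95 or 0.99. For such thresholds, smallest local and global explanations of decision sets with any number of rules can be computed exactly in fixed-parameter time, parameterized by term size and explanation size. The result extends to ensembles and to decision lists if ensemble size and the number of class changes are also parameters. It fails for all other rational thresholds unless P = NP.

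We also determine the dependence on the term size $d$. It is $\mathrm{Ack}(d+O(1))$, where Ack is the Ackermann function, and this is optimal up to the additive constant unless P = PP. Hence the problem is fixed-parameter tractable but, under the same assumption, not with any primitive recursive parameter dependence.

## 1 Introduction

A formal explanation justifies a classification by a set of feature values that forces it. Because such sets can be long, one often asks only that a fraction γ of the completions keep the class (Wäldchen et al. 2021; Izza et al. 2023). Smallest *probabilistic explanations* of this kind are hard to find for circuits (Wäldchen et al. 2021). They are hard to find, and to approximate, even for decision trees (Arenas et al. 2022; Kozachinskiy 2023).

Ordyniak, Rychlicki, and Szeider (2026) study the parameterized complexity of these problems. For decision sets (DSs) and decision lists (DLs), they give fixed-parameter algorithms in the number of rules. They rule out the other natural parameters through the hardness of the deterministic case (Ordyniak et al. 2024). In particular, short rules and short explanations do not help, because for γ = 1 even checking the empty explanation is a tautology test.

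That argument applies when γ is an unrestricted part of the input. A user, however, typically works with a single threshold below 1. We ask what happens at such a threshold when the model has many short rules.

The answer depends on the arithmetic of γ. Call a rational number *dyadic* if its reduced denominator is a power of two. **For non-dyadic rational γ, smallest probabilistic explanations of DSs can be found exactly in fixed-parameter time, parameterized by term size and explanation size.** With these parameters, the threshold 0.95 is tractable, while 1 and 0.75 are co-NP-hard for constant parameter values. Probabilistic explanations can therefore be easier than deterministic ones.

Our second main result is the cost of exactness. The running time is single-exponential in the explanation size, but grows like the Ackermann function in the term size. **Unless P = PP, this growth is unavoidable.** On inputs of size $n$, the problem turns from tractable to PP-hard when the term size passes $\alpha(n)\pm O(1)$, where α is the inverse Ackermann function. If a slack in the threshold is allowed, the same algorithm has an elementary parameter dependence.

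**Related work.** Our starting point is the theorem of Akmal and Williams (2021) that, for fixed $d$ and fixed rational $\gamma\in(0,1)$, one can decide in linear time whether a $d$-CNF formula has satisfaction probability at least γ. Tantau (2022) explained this by gaps in the set of attainable probabilities, derived a sunflower kernel, and classified the problem with strict inequality. For a single DS of fixed term size, the existence of a gap at non-dyadic γ and the efficient *checking* of a given explanation are essentially contained in these papers. So is the hardness of dyadic thresholds.

We add a fixed-parameter algorithm and a kernel for *finding* explanations, a gap bound for ensembles and lists, and a matching lower bound. The lower bound also applies to the problem of Akmal and Williams: its dependence on the clause width cannot be primitive recursive unless P = PP, even for γ = 1/2. We are not aware of an earlier bound of this kind for that problem. In form it resembles the non-elementary lower bounds for model checking by Frick and Grohe (2004).

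Our pruning step is related to the sparsification of DNFs and DLs (Gopalan, Meka, and Reingold 2013; Lovett, Wu, and Zhang 2020), but it must remain valid after conditioning on an unknown explanation. Blanc, Lange, and Tan (2021) and Koriche and Bounia (2026) give explanation algorithms for black-box models. Their guarantees are approximate and concern different objectives.

## 2 Preliminaries

**Examples and Terms.** Let $F$ be a set of binary features. An *example* assigns a value to every feature, and a *partial example* $\rho$ assigns values to $|\rho|$ of them. A *term* is a set of literals $(f=z)$ on distinct features. It *applies* to an example that satisfies all its literals. All probabilities refer to the uniform distribution.

**Models.** A *decision list* is a sequence of rules $(t,c)$, where $t$ is a term and $c\in\{0,1\}$, ending in a *default rule* with the empty term. An example receives the class of the first rule that applies to it. A *decision set* is a DL in which every non-default rule has the class opposite to the default. A CNF formula with clauses of width at most $d$ is thus a DS with default class 1 and terms of size at most $d$.

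An *ensemble* is a sequence of DLs. It outputs 1 if more than half of its members do. We regard a single DL as an ensemble with one member.

A *block* of a DL is a maximal run of consecutive non-default rules of the same class. The *block number* of an ensemble is the total number of blocks of its members, counting at least one for each member. For an ensemble of DSs, this is the number of members.

The *restriction* $M|\rho$ is obtained by deleting the terms that contradict $\rho$ and removing the literals satisfied by $\rho$ from the others. We use the same notation for sets of terms.

**The Ackermann Function.** For positive integers $j$ and $x$, let
$$A_1(x)=2x,\qquad A_{j+1}(x)=A_j^{(x)}(1),$$
where the superscript denotes iteration. Thus $A_2(x)=2^x$. The value $A_j(x)$ is increasing in $x$ and non-decreasing in $j$. Moreover, $A_j(1)=2$ and $A_j(2)=4$.

Put $\mathrm{Ack}(j)=A_j(3)$ and $\alpha(n)=\min\{j:\mathrm{Ack}(j)\ge n\}$. The definitions give
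$$\mathrm{Ack}(j+2)=A_{j+1}(4)=A_j(\mathrm{Ack}(j+1)).\tag{1}$$
In particular, $\mathrm{Ack}(j+1)\ge 2^{\mathrm{Ack}(j)}$ for $j\ge3$. A fixed number of exponentiations therefore changes the argument of Ack by at most an additive constant.

Every primitive recursive function is eventually bounded by some $A_j$. By (1), it is then eventually bounded by $d\mapsto\mathrm{Ack}(d-c_0)$, for every constant $c_0$.

## 3 Probabilistic Explanations

The *precision* $\mathrm{pr}_M(\rho,c)$ is the fraction of completions of $\rho$ that $M$ classifies as $c$. We call $\rho$ a *γ-explanation for $c$* if $\mathrm{pr}_M(\rho,c)\ge\gamma$. This covers the three types considered by Ordyniak, Rychlicki, and Szeider (2026):

- A *local abductive explanation* ($\mathrm{LAXP}_P$) for an example $e$ is a γ-explanation $\rho\subseteq e$ for $M(e)$.
- A *global abductive explanation* ($\mathrm{GAXP}_P$) for $c$ is a γ-explanation for $c$.
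- A *global contrastive explanation* ($\mathrm{GCXP}_P$) for $c$ is a γ-explanation for $1-c$.

Throughout, $X$ stands for any of LAXP, GAXP and GCXP.

> **Problem $X_P$**
>
> INSTANCE: A model $M$, an example (for LAXP) or a class (otherwise), a rational threshold $\gamma\in(0,1]$, and an integer $k\ge0$.
>
> QUESTION: Find a smallest explanation of type $X_P$, or report that none has size at most $k$.

We write $n$ for the size of the instance and, from now on, $c$ for the class whose precision is measured. A partial example is *admissible* if the problem is global, or if the problem is local and the partial example is contained in $e$.

## 4 Parameters and Overview of Results

We use the following parameters:

- *term_size*, an upper bound $d\ge1$ on the size of the terms;
- *xp_size*, the bound $k$;
- *ens_size*, the number $m$ of members;
- *blocks*, the block number $\ell\ge m$.

The number of rules is never bounded. Our results hold for all three explanation types.

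1. For non-dyadic $\gamma=a/b$, the problem is fixed-parameter tractable (FPT) parameterized by $\ell+d+k+b$. For fixed γ and $\ell$, the running time is $\mathrm{Ack}(d+O(1))^{k+1}\,n^{O(1)}$ (Theorem 5.4).
2. For fixed non-dyadic γ and fixed $\ell$ and $d$, all but $O((k+1)^d)$ rules can be deleted without changing the set of γ-explanations of size at most $k$ (Theorem 5.5).
3. For every fixed rational $\gamma\in(0,1)$, the problem is PP-hard for a single DS with $k=0$ and $d\le\alpha(n)+O(1)$ (Theorem 6.2).
4. Unless P = NP, none of $\ell$, $d$ and $k$ can be dropped from the first result, and no dyadic threshold can be included (Theorems 6.2 and 6.4).

The table summarizes the situation for fixed rational $\gamma\in(0,1)$. Every hardness entry holds for constant values of the parameters.

| Model | Parameters | γ non-dyadic | γ dyadic |
|---|---|---|---|
| DS | $d+k$ | **FPT** | co-NP-hard |
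| Ensemble of DSs or DLs | $\ell+d+k$ | **FPT** | co-NP-hard |
| DS | $d$ | NP-hard | NP-hard |
| DS | $k$ | PP-hard | PP-hard |
| DL, or ensemble of DSs | $d+k$ | PP-hard | PP-hard |

## 5 Algorithmic Results

We first prune a model to a bounded number of rules, at the cost of a small error. This yields a search tree algorithm that is correct up to a slack in the threshold. We then show that no precision lies close to a non-dyadic threshold, so that a sufficiently small slack has no effect.

The pruning lemma is a greedy form of the sunflower argument of Erdős and Rado (1960). Its error bound does not depend on how many features *outside* the pruned list are assigned, which will be essential.

**Lemma 5.1.** *Let $L$ be a DL of term size at most $d$, let $k\ge0$, and let $0<\varepsilon\le1$. Suppose that the integer $r>k$ satisfies*
$$(4dr+2)^d\,(1-2^{-d})^{r-k}\le\varepsilon.\tag{2}$$
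*In time $2^d n^{O(1)}$ we can delete rules from $L$ so that the remaining list $L'$ has the following properties.*

- *It has at most $(2dr+1)^d$ non-default rules.*
- *If $\rho$ assigns at most $k$ of the features occurring in $L'$, then $L$ and $L'$ disagree on at most an $\varepsilon$-fraction of the completions of $\rho$.*

*Condition (2) holds for some $r=O\big(k+2^d(d^2+\log(1/\varepsilon))\big)$.*

*Proof.* First delete every non-default rule that repeats an earlier term. This does not change the function.

For each term $C$, we maintain an initially empty family $P_C$ of non-empty terms with pairwise disjoint feature sets. Only the non-empty families are stored. We process the non-default rules in order. If the current term $t$ has a proper subset $C$ with $|P_C|=r$, we delete the rule. Otherwise we keep it and, for every $C\subsetneq t$, add $t\setminus C$ to $P_C$ provided that it shares no feature with a member of $P_C$. Hence $|P_C|\le r$ at all times.

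We claim that a term $C$ of size $d-j$ is contained in at most $(2dr+1)^j$ of the kept terms. This is clear for $j=0$. For $j>0$, every kept $t\supsetneq C$ has a literal outside $C$ on one of the at most $dr$ features occurring in $P_C$. By induction, the count is at most
$$1+2dr(2dr+1)^{j-1}\le(2dr+1)^j.$$
The case $C=\emptyset$ gives the size bound.

Now suppose that $L(x)\ne L'(x)$. Then the first rule of $L$ that applies to $x$ was deleted, say because of $C$. The term $C$ applies to $x$, but none of the $r$ earlier terms $C\cup u$ with $u\in P_C$ does. Hence no member of $P_C$ applies to $x$.

All features of $P_C$ occur in $L'$, so $\rho$ leaves at least $r-k$ members of $P_C$ untouched. These apply to a random completion independently, each with probability at least $2^{-d}$. At most $2^d(2dr+1)^d$ families are non-empty, so the union bound gives the left-hand side of (2).

Finally, (2) follows from $r-k\ge2^d\big(d\ln(4dr+2)+\ln(1/\varepsilon)\big)$, which has a solution of the stated order. □

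The next theorem applies the lemma with $k=0$ at every node of a search tree. Informally, the precision can change noticeably only if we assign a feature that survives the pruning. No assumption on the blocks or on γ is needed here.

**Theorem 5.2.** *There is an algorithm that takes an instance of $X_P$ with an ensemble of $m$ DLs, together with a rational $0<\varepsilon\le1$, and returns either "none" or an admissible γ-explanation of size at most $k$. If there is an admissible $(\gamma+\varepsilon)$-explanation $\rho^*$ of size at most $k$, it returns an explanation of size at most $|\rho^*|$. Its running time is $(2J+1)^k\,2^{O(J)}\,n^{O(1)}$, where*
$$J=md(2dr+1)^d,\qquad r=O\big(2^d(d^2+\log(m/\varepsilon))\big).$$

*Proof.* We build a tree of admissible partial examples, with the empty one at the root. At a node $\rho$, apply Lemma 5.1 to every member of $M|\rho$, with $0$ in place of $k$ and with error $\varepsilon/(2m)$. Let $M_\rho$ be the resulting ensemble and $F_\rho$ the set of features occurring in it. Then $|F_\rho|\le J$.

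Compute $p(\rho)=\Pr[M_\rho=c]$ by enumerating the assignments to $F_\rho$. If $|\rho|<k$, the children of $\rho$ are its admissible extensions by one feature of $F_\rho$. The tree has at most $(2J+1)^k$ nodes. We return a smallest node with $p(\rho)\ge\gamma+\varepsilon/2$, or "none" if there is no such node.

Let $\rho'\supseteq\rho$ assign no feature of $F_\rho$. Conditioning on $\rho'$ does not affect $M_\rho$. Lemma 5.1 and a union bound over the members therefore give
$$|\mathrm{pr}_M(\rho',c)-p(\rho)|\le\varepsilon/2.\tag{3}$$
With $\rho'=\rho$, this shows that a returned node is a γ-explanation.

Given $\rho^*$, start at the root and move to a child contained in $\rho^*$ for as long as possible. We stop at a node $\rho\subseteq\rho^*$ such that $\rho^*$ assigns no feature of $F_\rho$. This is also true if we stop at depth $k$, since then $\rho=\rho^*$. By (3) with $\rho'=\rho^*$, we have $p(\rho)\ge\gamma+\varepsilon/2$. □

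The parameter dependence in Theorem 5.2 is elementary, and on any given model the algorithm is exact for most thresholds. To see this, let $\pi_j$ be the best precision of an admissible partial example of size at most $j$. The answer is optimal unless one of $\pi_0,\dots,\pi_k$ lies in $[\gamma,\gamma+\varepsilon)$. This excludes a set of thresholds of measure at most $(k+1)\varepsilon$.

To be exact at a prescribed threshold, we need one $\varepsilon$ that works for all models with given $\ell$ and $d$. The following lemma provides it. The proof shows that every precision is very close to a dyadic number with bounded denominator, whereas γ is not. The step that lowers the term size goes back to Trevisan (2004) and is also used by Akmal and Williams (2021). The termination bound is in the style of Figueira et al. (2011).

**Lemma 5.3.** *Let $\gamma=a/b$ be non-dyadic, and let $M$ be an ensemble with block number at most $\ell$ and term size at most $d$. Put*
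$$x_0=3d2^d+2\ell+\lceil\log_2b\rceil+1,\qquad G=A_{d+2}(4^{x_0}).$$
*Then $|\mathrm{pr}_M(\rho,c)-\gamma|\ge4^{-G}$ for every partial example $\rho$ and every class $c$.*

*Proof.* Let $p=\mathrm{pr}_M(\rho,c)$. For a set $T$ of terms, let $q(T)$ be the probability that none of them applies. The *level* of $T$ is the largest size of a term in $T$, or 0 if $T$ is empty. A *representation of order $x$* is an identity
$$p=\sum_{i=1}^{W}h_i\,q(T_i)$$
in which $W\le2^x$, every $T_i$ has level at most $d$, and every $h_i$ is an integer multiple of $2^{-x}$ with $|h_i|\le1$.

*The first representation.* The class of an example is determined by which blocks contain an applicable term. Let $B_1,\dots,B_\ell$ be the term sets of the blocks, restricted by $\rho$ and padded with empty sets if necessary. The probability that exactly the blocks with indices in $I$ contain an applicable term is
$$\sum_{I'\subseteq I}(-1)^{|I'|}\,q\Big(\bigcup_{i\in I'\text{ or }i\notin I}B_i\Big).$$
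Summing over the sets $I$ that yield class $c$ gives at most $3^\ell$ summands with coefficients $\pm1$. This is a representation of order $x_0$.

*Expansion.* In a representation of order $x\ge x_0$, call a summand $h\,q(T)$ *heavy* if $T$ has positive level and $q(T)>2^{-3x}$. Given a heavy summand, choose a maximal family of non-empty terms of $T$ with pairwise disjoint feature sets. If it has $s$ members, then $q(T)\le(1-2^{-d})^s\le2^{-s/2^d}$, so $s<3x2^d$.

The set $U$ of features of this family has size at most $3d2^dx$, and it meets every non-empty term of $T$. We substitute
$$q(T)=2^{-|U|}\sum_{\sigma:U\to\{0,1\}}q(T|\sigma).$$
Every $T|\sigma$ has smaller level than $T$. Since $x+|U|\le x^2$, the result is a representation of order $x^2$. We repeat this step, squaring the order each time, while a heavy summand exists.

*Termination.* We prove the following claim by induction on $j\ge0$. A run of consecutive steps that starts at order $x\ge x_0$ and expands only summands of level at most $j$ is finite, and it ends at order at most $A_{j+2}(4^x)$.

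For $j=0$ the run is empty. Let $j\ge1$. The run creates no summand of level $j$, so it has at most $2^x$ steps at that level. It therefore splits into at most $2^x+1$ segments, each consisting of at most one step at level $j$ followed by steps at lower levels.

By induction, a segment that starts at order $y$ ends at order at most
$$A_{j+1}(4^{y^2})\le A_{j+1}(2^{2^y})\le A_{j+1}^{(3)}(y).$$
Here we used $y\ge x_0\ge7$, which gives $2y^2\le2^y$. Since $x\le A_{j+1}^{(x)}(1)$, the whole run ends at order at most
$$A_{j+1}^{(3\cdot2^x+3)}(x)\le A_{j+2}(3\cdot2^x+3+x)\le A_{j+2}(4^x).$$
This proves the claim.

*The gap.* By the claim for $j=d$, we reach a representation of order $x\le G$ without heavy summands. Summands of level 0 have $q(T)\in\{0,1\}$, so they add up to $z/2^x$ for an integer $z$. The remaining summands contribute at most $2^x\cdot2^{-3x}=4^{-x}$ in absolute value.

As γ is not dyadic, $a2^x-bz$ is a non-zero integer. Using $2^x\ge2b$, we obtain
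$$\Big|\gamma-\frac z{2^x}\Big|\ge\frac1{b2^x}\ge2\cdot4^{-x}.$$
Hence $|p-\gamma|\ge4^{-x}\ge4^{-G}$. □

Combining the search tree with the gap gives our main algorithmic result.

**Theorem 5.4.** *For ensembles of DLs and non-dyadic thresholds $\gamma=a/b$, the problem $X_P$ is fixed-parameter tractable parameterized by $\ell+d+k+b$. For fixed γ and $\ell$, there is a constant $c_0$ such that it can be solved in time*
$$\mathrm{Ack}(d+c_0)^{k+1}\,n^{O(1)}.$$

*Proof.* Run the algorithm of Theorem 5.2 with $\varepsilon=4^{-G}$. By Lemma 5.3, every γ-explanation is a $(\gamma+\varepsilon)$-explanation, so the answer is exact. Since $m\le\ell$, the quantity $J$ is bounded by a computable function of $\ell$, $d$ and $b$.

Now fix γ and $\ell$. Then $4^{x_0}\le\mathrm{Ack}(d+c_1)$ for some constant $c_1\ge3$. By (1),
$$G\le A_{d+c_1-1}(\mathrm{Ack}(d+c_1))=\mathrm{Ack}(d+c_1+1).$$
Both $2J+1$ and $2^{O(J)}$ are bounded by a fixed number of exponentiations of $G$. They are therefore at most $\mathrm{Ack}(d+c_0)$ for a suitable $c_0$. □

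The same tools produce one small model that serves all examples and both classes.

**Theorem 5.5.** *Fix $\ell$, $d$ and a non-dyadic rational γ. Given $k$ and an ensemble $M$ with block number at most $\ell$ and term size at most $d$, we can in polynomial time delete all but $O((k+1)^d)$ rules so that, for each class, the γ-explanations of size at most $k$ remain exactly the same.*

*Proof.* Apply Lemma 5.1 to every member, with the given $k$ and with error $4^{-G}/(2\ell)$. Here $r=O(k+1)$. The precision of a partial example of size at most $k$ changes by at most $4^{-G}/2$. By Lemma 5.3, it stays on the same side of γ. □

This gives a polynomial kernel for the global problems. For the local problem, we also keep the first rule of each member that applies to $e$. This preserves $M(e)$, and the error analysis of Lemma 5.1 is unaffected.

## 6 Hardness Results

The Ackermann function in Lemma 5.3 comes from a nested induction, and one might expect a better argument to remove it. We show that formulas can carry out this nesting themselves.

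The idea is that a formula whose satisfaction probability is below $2^{-i}$ can afford $i$ selector variables. With one additional literal per clause, it can then add up the probabilities of $i$ subformulas. Each subformula supplies one stretch of binary digits. Later stretches represent smaller numbers, so they can afford more selectors and can be much longer.

We write $\Pr[\varphi]$ for the satisfaction probability of $\varphi$.

**Lemma 6.1.** *Let $i,j,N\ge1$ with $N\le A_j(i)$, and let $x\in[0,2^{-i})$ be an integer multiple of $2^{-N}$. In time polynomial in $N+j$ we can construct a CNF formula $\varphi$ of width at most $j+2$ with $\Pr[\varphi]=x$.*

*Proof.* For $x=0$, take the formula consisting of the empty clause. Assume that $x>0$, so that $i<N$. We use induction on $j$.

For $j=1$ we have $N\le2i$, so $x=Z/2^{2i}$ for an integer $Z<2^i$. Use variables $z_1,\dots,z_i$ and $w_1,\dots,w_i$, and let $w_0$ be the constant false. For $h=1,\dots,i$, impose
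$$w_h\leftrightarrow(\neg z_h\vee w_{h-1})\qquad\text{or}\qquad w_h\leftrightarrow(\neg z_h\wedge w_{h-1}),$$
according to whether the $h$-th least significant bit of $Z$ is 1 or 0. These constraints have width at most 3 and determine all the $w_h$. Moreover, $w_i$ is true exactly when the binary number $z_i\cdots z_1$ is less than $Z$. After adding the unit clause $w_i$, exactly $Z$ of the $2^{2i}$ assignments are satisfying.

For the step from $j$ to $j+1$, assume that $N\le A_{j+1}(i)$. Write
$$x=2^{-r}(1+y),\qquad 0\le y<1.$$
Then $i+1\le r\le N$, and $y$ has at most $N$ binary digits. Put $a_1=1$ and $a_{h+1}=A_j(a_h)$, so that $a_{i+1}=A_{j+1}(i)\ge N$.

Split $y=y_0+\dots+y_{r-1}$ as follows:

- $y_0\in\{0,1/2\}$ is the contribution of the first digit;
- for $1\le h\le i$, $y_h$ is the contribution of the digits in positions $a_h+1,\dots,a_{h+1}$;
- $y_h=0$ for $h>i$.

For $1\le h\le i$, the number $y_h$ is less than $2^{-a_h}$ and has at most $\min\{N,A_j(a_h)\}$ digits. By induction, $y_h=\Pr[\varphi_h]$ for a formula $\varphi_h$ of width at most $j+2$. For the other $h$, a unit clause or the empty clause serves as $\varphi_h$.

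Introduce fresh variables $u_0,\dots,u_{r-1}$. Let $\varphi$ consist of the clauses $\neg u_h\vee\neg u_{h'}$ for $h\ne h'$, together with $\neg u_h\vee C$ for every $h$ and every clause $C$ of $\varphi_h$. Its width is at most $j+3$.

If no $u_h$ is true, then $\varphi$ is true. If only $u_h$ is true, then $\varphi$ reduces to $\varphi_h$. In all other cases $\varphi$ is false. Therefore
$$\Pr[\varphi]=2^{-r}\Big(1+\sum_hy_h\Big)=x.$$

It remains to bound the time. A call with a non-zero argument either is a base case, or consumes its leading 1-digit and distributes its other digits among its subcalls. Hence there are at most $N$ such calls. Each introduces $O(N^2)$ clauses, whose final width is at most $j+3$. The positions $a_h$ need only be computed up to $N$. □

The lemma lets us move the threshold of an arbitrary counting problem to γ while using very short clauses.

**Theorem 6.2.** *For every rational $\gamma\in(0,1)$ there is a constant $c_2$ such that $X_P$ with threshold γ is PP-hard, even for $k=0$ and a single DS of term size at most $\alpha(n)+c_2$.*

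*Proof.* Given a 3-CNF formula $\psi$ with $N$ variables and an integer $1\le K\le2^N$, it is PP-complete to decide whether the number $\#\psi$ of satisfying assignments is at least $K$ (see Bailey, Dalmau, and Kolaitis 2007).

Fix $s$ with $2\le\gamma2^s\le2^s-3$, and put
$$v=\frac{\lceil\gamma2^{s+N}\rceil-K}{2^N}.$$
Then $1\le v<2^s-3$. Write $v=\lfloor v\rfloor+g/8+x$ with $g\in\{0,\dots,7\}$ and $0\le x<1/8$. The number $x$ is an integer multiple of $2^{-N}$.

Use $s$ selector variables, and associate a formula with each of their $2^s$ assignments:

- $\lfloor v\rfloor$ assignments receive the constant true;
- one receives a CNF formula on three variables with $g$ satisfying assignments;
- one receives the formula for $x$ from Lemma 6.1, with $i=3$ and $j=\alpha(N)$;
- one receives $\psi$;
- the others receive the empty clause.

Extend every clause by the $s$ literals stating that its assignment is not selected. The conjunction $\varphi$ of the extended clauses has width at most $\alpha(N)+s+2$, and
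$$\Pr[\varphi]=\frac{v+\Pr[\psi]}{2^s}=\frac{\lceil\gamma2^{s+N}\rceil-K+\#\psi}{2^{s+N}}.$$
The last numerator is an integer. Hence $\Pr[\varphi]\ge\gamma$ if and only if $\#\psi\ge K$.

View $\varphi$ as a DS. The empty partial example is a γ-explanation for class 1 exactly when $\#\psi\ge K$. This settles the two global problems. For the local problem, choose $e$ so that it selects a constant true formula. Since $N\le n$, we may take $c_2=s+2$. □

Together with Theorem 5.4, this determines the dependence on the term size.

**Corollary 6.3.** *Let $\gamma\in(0,1)$ be a non-dyadic rational. There is a constant $c_3$ such that the following hold for $X_P$ on DSs with threshold γ.*

1. *On instances with $d\le\alpha(n)-c_3$, it is FPT parameterized by $k$ alone. On instances with $d\le\alpha(n)+c_3$, it is PP-hard for $k=0$.*
2. *Unless $\mathrm P=\mathrm{PP}$, it has no algorithm with running time $f(d,k)\,n^{O(1)}$ such that $f(d,0)\le\mathrm{Ack}(d-c_3)$ for all large $d$. In particular, $f$ cannot be primitive recursive.*

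*Proof.* Let $Y=\mathrm{Ack}(d+c_0)$, where we may assume that $c_0\ge2$. Then $Y^{k+1}\le Y^Y(k+1)^{k+1}$ and $Y^Y\le\mathrm{Ack}(d+c_0+2)$. The latter value is less than $n$ if $d\le\alpha(n)-c_0-3$. Part 1 now follows from Theorems 5.4 and 6.2, with $c_3=\max\{c_0+3,\,c_2+1\}$.

On the large instances of Theorem 6.2, a function $f$ as in part 2 satisfies
$$f(d,0)\le O(1)+\mathrm{Ack}(\alpha(n)-1)\le O(1)+n.$$
The algorithm would therefore solve a PP-hard problem in polynomial time. □

The construction in Theorem 6.2 has two further consequences. For γ = 1/2, it shows that MAJORITY-SAT is PP-hard for clause width $\alpha(n)+O(1)$, although it takes linear time for every constant width. For $\#\psi=K$, it gives DSs of term size $d$ whose acceptance probability is within $2^{-\mathrm{Ack}(d-O(1))}$ of γ. So for fixed γ and $\ell$, the gap in Lemma 5.3 is unconditionally tight up to an additive constant in the argument of Ack.

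Finally, we show that the remaining assumptions of Theorem 5.4 are needed. Part 1 adapts an observation of Akmal and Williams (2021) and Tantau (2022).

**Theorem 6.4.** *Fix a rational threshold $\gamma\in(0,1]$.*

1. *If γ is dyadic, then $X_P$ is co-NP-hard for DSs with constant term size and $k=0$.*
2. *If $\gamma<1$, then $X_P$ is PP-hard with constant term size and $k=0$, both for DLs and for ensembles of DSs.*
3. *$X_P$ is NP-hard for DSs of term size 2.*

*Proof.* (1) Write $\gamma=a/2^s$ with $a\ge2$, and let $\psi$ be a 3-CNF formula. Using $s$ selector variables, form a DNF that is true under $a-1$ selector assignments, equals $\neg\psi$ under one, and is false under the others. Its terms have size at most $s+3$. Its acceptance probability is at least γ exactly when $\psi$ is unsatisfiable. For the local problem, let $e$ select one of the first $a-1$ assignments.

(2) The DL with rules $(\{z_h=1\},b_h)$ for $h=1,\dots,N$ and default class 0 outputs 1 with probability $\sum_hb_h2^{-h}$. Use such a list in place of the formula for $x$ in the proof of Theorem 6.2, and view the other formulas as DLs. Add to each rule the literals of its selector assignment, concatenate the lists, and append a default rule. The acceptance probability is the same as before, and the term size is at most $s+3$.

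Any DL $L$ can be turned into an ensemble of DSs with the same term size. Let $D_h$ be the DS that outputs 1 if one of the first $h$ terms of $L$ applies. For each rule $h$ of class 1, include $D_h$ and $1-D_{h-1}$. This pair casts two positive votes if $h$ is the first applicable rule, and one otherwise. With $R$ such pairs, an example $x$ receives $R+L(x)$ positive votes. After adding one member that always outputs 0, the majority equals $L(x)$.

(3) Let $(H,\kappa)$ be an instance of VERTEX COVER. Fix $s$ with $(3/4)^s<\gamma$, and take $R=s(\kappa+1)+1$ disjoint copies of $H$. The DS has default class 1 and a term $\{u=1,v=1\}$ for every edge $uv$. Let $e$ be the all-zero example, and let $k=R\kappa$.

If $H$ has a vertex cover of size at most $\kappa$, setting it to 0 in every copy gives precision 1 for class 1.

Conversely, let $\rho$ be a γ-explanation for class 1. Suppose that in some copy, the vertices set to 0 by $\rho$ do not form a vertex cover. Then a term of that copy applies with probability at least $1/4$, independently of the other copies. So there are fewer than $s$ such copies. If $H$ has no vertex cover of size at most $\kappa$, it follows that $|\rho|\ge(R-s)(\kappa+1)>k$. □

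## 7 Conclusion

Hardness of deterministic explanations need not carry over to a fixed threshold below 1. Assuming P ≠ NP, and for a fixed rational threshold in $(0,1]$, exact explanations of decision sets are fixed-parameter tractable in term size and explanation size precisely when the threshold is non-dyadic. Unless P = PP, exactness costs an Ackermannian dependence on the term size, whereas any fixed slack makes the dependence elementary.

Two questions seem natural. Our gap relies on features being uniform and binary, so which thresholds are tractable under other distributions? And can the Ackermannian factor be separated from the explanation size, giving a running time of the form $f(d)\,d^{O(k)}n^{O(1)}$?
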